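# On identification and estimation of nonlinear autoregressions with strictly stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stationary process satisfies $X_t=f(X_{t-1})+Z_t$ with a strictly stationary noise for every function $f$. We ask whether the law of the noise determines $f$. We assume that the model does not anticipate its noise, and that the noise has a positive density given its past. Suppose that $g$ gives the same noise law and that $f-g$ is a Lipschitz function plus a bounded one. With no moment, mixing or ergodicity condition, we prove that the Fourier transform of $f-g$ vanishes near the origin. On the line this forces $f=g$ almost everywhere, unless the graphs cross infinitely often in both tails, and this exception does occur. There is no exception among scalar contractions if the noise is integrable and its predictor grows at most linearly. When all moments are finite, we prove identification in every order and dimension for locally bounded functions that are piecewise polynomial outside a bounded set. For ergodic processes we derive strongly consistent estimators over nonparametric classes of Lipschitz functions of these three kinds. In suitable contractive models with $m$ linear parameters and integrable ergodic noise, $m+1$ numbers computed from the noise law give an estimator that is asymptotically normal whenever the corresponding sample means of the noise are.

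## 1 Introduction

Autoregressive models split an observed series into a deterministic response to the past and a random input. Usually the input is taken to be independent, or a martingale difference, and the response is found by regression. Many inputs, however, have a memory of their own. The noise is then correlated with the regressors, and it is not clear that the two parts can be separated at all.

Building on [13], Voutilainen, Viitasaari and Ilmonen [14] pointed out that every strictly stationary process solves $X_t=\phi X_{t-1}+Z_t$ for every $\phi\in(0,1)$, with a suitable stationary noise. For square integrable processes they showed that two well chosen values of the noise autocovariance determine $\phi$, apart from degenerate cases studied further in [15]. A linear vector-valued version in continuous time is given in [16]. Linear autoregressions with Gaussian noise of known covariance are treated in [2].

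Less is known about nonlinear models, such as those in [10], once the noise is dependent. For equations with additive fractional noise, the method of [8] assumes that the invariant marginal law identifies the drift parameter. The recent paper [4] shows that correlated noise can hide a drift completely from the usual regression estimator. We are not aware of an identification theorem for nonlinear autoregressions with a general stationary noise.

Autocovariances do not suffice for this purpose. If $X$ is IID standard normal, the two contractions $\pm\frac12(|x|-\mathbb E|X_0|)$ give centered white noises with the same variance. We therefore ask whether the whole law of the noise suffices. When the noise is a function of its own prediction errors, two causal models can be compared through these errors. Tsirelson's equation [12, 18] shows that even a uniformly ergodic Markov chain need not be such a function. We shall see that identification can then fail.

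Our approach avoids reconstructing the noise. If $f$ and $g$ give the same noise law, we extract the noise with $g$, feed it into the model $f$, and repeat. This produces a stationary sequence of copies of $X$, along which $f-g$ must average to zero. The differences between the copies at time $t$ are already fixed at time $t-1$, whereas their common position is still free. Hence all translates of $f-g$ average to zero, which is a very restrictive property. Iterating the map between two observationally equivalent structures is an idea used for instrumental variables in [3, 11]. We glue the copies together in the manner of Yamada and Watanabe [17].

Section 2 contains the identification theorems, and Section 3 the estimators. Appendix A gives the argument for higher orders. Appendix B collects counterexamples and states what remains open.

## 2 On identification of the autoregression function

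Throughout, $X=(X_t)_{t\in\mathbb Z}$ is a strictly stationary process in $\mathbb R^d$. We fix an order $p\ge1$ and write $\mathbf X_t=(X_{t-p+1},\dots,X_t)$ and $X_{\le t}=(X_s)_{s\le t}$. For a Borel function $f:\mathbb R^{dp}\to\mathbb R^d$, the *noise* of $f$ is the strictly stationary process
$$Z^f_t=X_t-f(\mathbf X_{t-1}).$$
We write $Z^f(x)$ for the same transformation of another sequence $x$. Measurability is understood up to null sets.

**Definition 1.** The function $f$ is *non-anticipative* for $X$ if, for every $t$, the past $X_{\le t}$ and the process $Z^f$ are conditionally independent given $Z^f_{\le t}$. It is *contractive* if $(x_1,\dots,x_p)\mapsto(x_2,\dots,x_p,f(x_1,\dots,x_p))$ has Lipschitz constant $\rho<1$ in some norm.

A contractive $f$ is non-anticipative for every $X$. Indeed, run the recursion with the noise $Z^f$ from the state $0$ at time $t-n$. The result differs from $X_t$ by at most $C\rho^n|\mathbf X_{t-n}|$, which tends to zero in probability. Thus $X_{\le t}$ and $Z^f_{\le t}$ generate the same $\sigma$-field.

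**Definition 2.** A stationary process is *nondegenerate* if, almost surely, the conditional law of its present value given its past has a density that is positive almost everywhere.

If $f$ is non-anticipative, the conditional laws for $X$ and $Z^f$ are translates of each other. So $X$ is nondegenerate exactly when $Z^f$ is.

**Definition 3.** A function of polynomial growth has a *spectral gap* if its distributional Fourier transform vanishes on a neighborhood of the origin. A function is *piecewise polynomial* if it is a finite sum of polynomials multiplied by indicators of polyhedra, which may be unbounded. A locally bounded Borel function is *tame* if, outside a bounded set, it agrees almost everywhere with a piecewise polynomial function.

**Theorem 1.** *Let $p=1$, let $X$ be nondegenerate, and let $f$ be non-anticipative. Assume that $Z^f\overset{\rm law}{=}Z^g$ and that $f-g$ is the sum of a Lipschitz function and a bounded function. Then $f-g$ is bounded and has a spectral gap.*

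The competitor $g$ need not be stable or non-anticipative.

**Corollary 1.** *Under the assumptions of Theorem 1, $f=g$ almost everywhere in each of the following cases.*

1. *$d=1$, and $f\ge g$ or $f\le g$ on some half-line.*
2. *For each component $u$ of $f-g$ there is a polynomial $Q\ne0$ such that $Qu\ge0$ outside a bounded set.*

**Theorem 2.** *Let $d$ and $p$ be arbitrary, let $X$ be nondegenerate with all moments finite, and let $f$ be non-anticipative. If $Z^f\overset{\rm law}{=}Z^g$ and $f-g$ is tame, then $f=g$ almost everywhere.*

For scalar contractions, the condition on the tails of $f-g$ can be exchanged for a growth condition on the noise.

**Theorem 3.** *Let $d=p=1$, let $X$ be nondegenerate and integrable, and let $f$ and $g$ be contractive. Assume that*
$$\big|\mathbb E(Z^f_1\mid Z^f_{\le0})\big|\le C+\sum_{j\ge0}a_j|Z^f_{-j}|\tag{1}$$
*for a constant $C$ and a summable sequence $a_j\ge0$. If $Z^f\overset{\rm law}{=}Z^g$, then $f=g$.*

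**Example 1.** Every scalar stationary Gaussian noise with positive prediction variance is nondegenerate. So is $S_t+\sigma_t\varepsilon_t$, where $(S,\sigma)$ is any stationary process with $\sigma_t>0$, and $\varepsilon$ is an independent IID sequence with a positive density. Theorem 1 therefore allows arbitrarily long memory and arbitrarily heavy tails. Condition (1) holds for Gaussian noises with summable AR($\infty$) coefficients, and for Markov chains whose conditional mean grows at most linearly.

**Example 2.** Consider scalar first order threshold, smooth transition and exponential autoregressions [10]. Near $+\infty$, each function is built from arithmetic operations and exponentials, so the difference of any two is eventually of one sign. Corollary 1 thus separates all these models from each other. It also applies after any bounded change of the functions on a half-line $(-\infty,R]$.

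The proofs rest on the following notion. We consider families $(W^s)$ of processes indexed by $s\in\{0,1,\dots\}$, or by $s\in[0,\infty)$ with continuous dependence on $s$. The second case is needed in Section 3. We write $\operatorname{Av}_n$ for the average over $0\le s<n$, and $\mathcal A_t$ for the $\sigma$-field generated by all the pasts $W^s_{\le t}$.

**Definition 4.** A locally bounded Borel function $h$ on $\mathbb R^{dp}$ is *balanced* for $X$ if there is such a family, strictly stationary in $s$ and with each $W^s$ distributed as $X$, for which the following hold.

- **(B1)** $W^s_t-W^0_t$ is $\mathcal A_{t-1}$-measurable for all $s$ and $t$.
- **(B2)** For every $t$, the law of $W^0_t$ given $\mathcal A_{t-1}$ equals its law given $W^0_{\le t-1}$.
- **(B3)** $\operatorname{Av}_nh(\mathbf W^s_0)\to0$ in probability.

**Lemma 1.** *Let $f$ be non-anticipative, let $h=f-g$ be locally bounded, and assume that $Z^f\overset{\rm law}{=}Z^g$. Then $h$ is balanced, with a family $(W^k)_{k\ge0}$ satisfying*
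$$Z^f(W^{k+1})=Z^g(W^k).\tag{2}$$

*Proof.* Let $\kappa(z,\cdot)$ be the conditional law of the path $X$ given $Z^f=z$. Define a Markov chain of paths by taking $W^0$ with the law of $X$ and drawing $W^{k+1}$ from $\kappa(Z^g(W^k),\cdot)$. If $W^k$ has the law of $X$, then $Z^g(W^k)$ has the law of $Z^f$. Hence $W^{k+1}$ has the law of $X$, and (2) holds almost surely. In particular, the chain is stationary.

Equation (2) reads
$$W^{k+1}_t-W^k_t=f(\mathbf W^{k+1}_{t-1})-g(\mathbf W^k_{t-1}),\tag{3}$$
which gives (B1).

Since $f$ is non-anticipative, the law of $x_{\le t}$ under $\kappa(z,dx)$ is almost surely a function of $z_{\le t}$. Also $Z^g(W^k)_{\le t}$ is a function of $W^k_{\le t}$. Given the entire path $W^0$, the sequence $(W^k_{\le t})_{k\ge0}$ is therefore a Markov chain with a fixed kernel, started from $W^0_{\le t}$. So $\mathcal A_t$ and $W^0$ are conditionally independent given $W^0_{\le t}$. This gives (B2).

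Finally, put $U^k=Z^f(W^k)$. By (2), $U^{k+1}_1-U^k_1=h(\mathbf W^k_0)$. Hence $\operatorname{Av}_nh(\mathbf W^k_0)=(U^n_1-U^0_1)/n$. The law of $U^n_1$ does not depend on $n$, and (B3) follows. ∎

**Lemma 2.** *Let $p=1$ and let $X$ be nondegenerate. If a balanced function $h$ is the sum of a Lipschitz function and a bounded function, then $h$ is bounded and has a spectral gap.*

*Proof.* We have
$$|h(x)-h(y)|\le C(1+|x-y|).\tag{4}$$
Set
$$\nu_n=\operatorname{Av}_n\delta_{W^s_0-W^0_0},\qquad H_n(c)=\int h(c+y)\,\nu_n(dy).$$
By (B1), these objects are $\mathcal A_{-1}$-measurable. By the ergodic theorem, $\operatorname{Av}_n\delta_{W^s_0}$ converges weakly, almost surely, to the law of $W_0^0$ given the invariant $\sigma$-field. Hence $\nu_n$ converges weakly to a random probability measure $\nu$.

By (B3), $H_n(W^0_0)\to0$ almost surely along a subsequence. Given $\mathcal A_{-1}$, the variable $W^0_0$ has a positive density, by (B2). Thus, almost surely, $H_n(c)\to0$ along this subsequence for Lebesgue almost every $c$. Fix an outcome for which both convergences hold.

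The functions $H_n$ satisfy (4) and converge at some point. They are therefore locally uniformly bounded, and they tend to zero in $L^1_{\rm loc}$. For $\varphi\in C_c^\infty$ and every $c$ we obtain
$$\int(h*\varphi)(c+y)\,\nu_n(dy)=(H_n*\varphi)(c)\to0 .$$
Writing $\check\nu$ for the reflection of $\nu$, we conclude that
$$h*\varphi*\check\nu=0\quad\text{whenever }h*\varphi\text{ is bounded}.\tag{5}$$

Choose $\epsilon>0$ such that the Fourier transform of $\nu$ has no zeros in $|\xi|\le2\epsilon$. Choose a Schwartz function $\chi$ with $\hat\chi=1$ on $|\xi|\le\epsilon$ and $\hat\chi=0$ on $|\xi|\ge2\epsilon$. By Wiener's lemma [7, Ch. VIII], $\chi=\check\nu*k$ for some $k\in L^1$. So (5) remains true with $\chi$ in place of $\check\nu$.

If $\int\varphi=0$, then $h*\varphi$ is bounded by (4). Taking for $\varphi$ the partial derivatives of test functions shows that $h*\chi$ is constant. Moreover, $h-h*\chi$ is bounded by (4), since $\int\chi=1$. Hence $h$ is bounded. Now every $\varphi$ is allowed, so $h*\chi=0$. Thus $\hat h$ vanishes on $|\xi|<\epsilon$. ∎

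**Lemma 3.** *Let $X$ be nondegenerate with all moments finite. Then every tame balanced function vanishes almost everywhere.*

Lemma 3 is proved in Appendix A. Theorem 1 follows from Lemmas 1 and 2, and Theorem 2 from Lemmas 1 and 3.

That a spectral gap forces oscillation is classical; see [5] and its references. We include the two forms that we need.

*Proof of Corollary 1.* Let $u$ be a component of $f-g$. It is bounded and has a spectral gap.

In the first case we may assume that $u\ge0$ on $[0,\infty)$. Put
$$F_+(z)=\int_0^\infty u(x)e^{-zx}dx\quad(\operatorname{Re}z>0),\qquad F_-(z)=-\int_{-\infty}^0u(x)e^{-zx}dx\quad(\operatorname{Re}z<0).$$
Because of the gap, these functions continue each other analytically through a neighborhood of $0$ (Carleman's theorem [7, Sec. VI.8]). The Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite (Landau's theorem). So the first integral converges for $\operatorname{Re}z>-\delta$, for some $\delta>0$. The two-sided transform $F_+-F_-$ then vanishes in $-\delta<\operatorname{Re}z<0$, and $u=0$ almost everywhere.

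In the second case let $w=Qu$ be nonnegative for $|x|>R$. Each function $|x|^{2n}w$ has a spectral gap. Take a Schwartz function $\chi\ge0$ with $\chi(0)=1$ and compactly supported Fourier transform. Then $\int|x|^{2n}w(x)\chi(\delta x)\,dx=0$ for small $\delta$. Letting $\delta\to0$, Fatou's lemma gives
$$\int_{|x|>R}|x|^{2n}w\,dx\le R^{2n}\int_{|x|\le R}|w|\,dx .$$
Letting $n\to\infty$ shows that $u=0$ almost everywhere in $|x|>R$. Its Fourier transform is then entire and vanishes on a real ball, so $u=0$ almost everywhere. ∎

*Proof of Theorem 3.* Put $h=f-g$, and write $\mu(Z^f_{\le0})$ for the conditional mean in (1). The two noises have the same law, and both generate the past of $X$. Hence
$$\mathbb E(X_1\mid X_{\le0})=f(X_0)+\mu(Z^f_{\le0})=g(X_0)+\mu(Z^g_{\le0}).$$
Apply this identity to the copies in Lemma 1, with $U^k=Z^f(W^k)$. Summing and using (1) and (2), we get, almost surely,
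$$\Big|\sum_{k<K}h(W^k_0)\Big|=\big|\mu(U^K_{\le0})-\mu(U^0_{\le0})\big|\le2C+\sum_{j\ge0}a_j\big(|U^K_{-j}|+|U^0_{-j}|\big).\tag{6}$$

The two noises have the same mean, so $\mathbb Eh(X_0)=0$. By continuity, $h(x_0)=0$ for some $x_0$. Fix $x\in\mathbb R$ and $K$, and put $e^k_t=|W^k_t-x_0|$. If $R$ is large, then for all large $n$ the $\mathcal A_{-n}$-measurable event
$$\max_{k\le K}e^k_{-n}\le R,\qquad\sum_{j\ge n}a_j\big(|U^K_{-j}|+|U^0_{-j}|\big)\le1$$
has positive probability. By (B2) and nondegeneracy, the probability stays positive if we also require that $e^0_t\le1/n$ for $-n<t<0$ and that $|W^0_0-x|\le1/n$. For each large $n$, choose an outcome with these properties for which (3) and (6) hold.

Let $\rho<1$ be a common Lipschitz constant of $f$ and $g$, and fix $\beta\in(\rho,1)$. Since $f(x_0)=g(x_0)$, equation (3) gives
$$|W^{k+1}_t-W^k_t|\le\rho\,(e^{k+1}_{t-1}+e^k_{t-1}).\tag{7}$$
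In particular, $e^{k+1}_t\le\rho e^{k+1}_{t-1}+e^k_t+\rho e^k_{t-1}$. Induction on $k$ yields
$$e^k_t\le C_K(n^{-1}+\beta^{t+n}),\qquad -n\le t<0,\quad k\le K,$$
with $C_K$ independent of $n$.

Along the chosen outcomes, therefore, $W^k_{-j}\to x_0$ for each $j\ge1$, and $W^k_0\to x$ by (7). The variables $U^k_{-j}$ with $0\le j<n$ and $k\le K$ stay uniformly bounded. Dominated convergence in (6) gives
$$K|h(x)|\le2C+1+2\big(|x-f(x_0)|+|x_0-f(x_0)|\big)\sum_ja_j .$$
The right-hand side does not depend on $K$. Hence $h(x)=0$. ∎

## 3 Estimation

We observe $X_{1-p},\dots,X_T$ from a model with an unknown function $f$ and a noise $Z=Z^f$ of known law. The role played by the noise autocovariances in [14] is taken by values of the characteristic function of the noise.

Enumerate as $\psi_1,\psi_2,\dots$ the functions $\cos(\xi\cdot z)$ and $\sin(\xi\cdot z)$, where $z=(z_1,\dots,z_L)$, $L\ge1$ and $\xi\in\mathbb Q^{dL}$. Let $L_i$ be the length used by $\psi_i$, and put
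$$r_i=\mathbb E\psi_i(Z_1,\dots,Z_{L_i}),\qquad\hat r_{i,T}(g)=\frac1T\sum_{t=0}^{T-L_i}\psi_i(Z^g_{t+1},\dots,Z^g_{t+L_i}).$$
The numbers $r_i$ determine the law of the noise. We measure the fit of $g$ by
$$D_T(g)=\sum_{i\ge1}2^{-i}|\hat r_{i,T}(g)-r_i| .$$

The sequence $D_T(f)$ is a function of the noise alone, and it tends to zero almost surely if the noise is ergodic. In that case choose $T_1<T_2<\cdots$ with $\mathbb P(\sup_{T\ge T_n}D_T(f)>1/n)\le2^{-n}$. Put $\tau_T=1/n$ for $T_n\le T<T_{n+1}$, and $\tau_T=1$ for $T<T_1$. These thresholds depend only on the noise law.

**Definition 5.** Let $\mathcal F$ be the union of classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of continuous functions, each compact for locally uniform convergence. Let $j$ be the least index with $\min_{\mathcal F_j}D_T\le\tau_T$, or $j=1$ if there is none. We define $\hat f_T$ as a measurable minimizer of $D_T$ over $\mathcal F_j$.

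**Theorem 4.** *Let $X$ be ergodic and nondegenerate, and let $f\in\mathcal F$ be non-anticipative. Then $\hat f_T\to f$ locally uniformly, almost surely, in each of the following cases.*

1. *$d=p=1$, and $\mathcal F$ consists of the Lipschitz functions that are affine on some half-line $[R,\infty)$.*
2. *$d=p=1$, $X$ is integrable, (1) holds, and $\mathcal F$ consists of all contractive functions.*
3. *All moments of $X$ are finite, and $\mathcal F$ consists of the sums of a finite ReLU network and a compactly supported Lipschitz function.*

*Proof.* By the Arzelà–Ascoli theorem, each class has the form required in Definition 5. To define $\mathcal F_j$, bound by $j$ the value at the origin, the Lipschitz constant, the point $R$ or the radius of the support, and the size and weights of the network. In the second case bound the Lipschitz constant by $1-1/j$ instead.

Fix $j$ with $f\in\mathcal F_j$. By the Borel–Cantelli lemma, $D_T(f)\le\tau_T$ for all large $T$, almost surely. For such $T$ we have $\hat f_T\in\mathcal F_j$ and $D_T(\hat f_T)\le\tau_T$.

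If $|g-g'|\le\eta$ on the ball of radius $R$, then
$$|\hat r_{i,T}(g)-\hat r_{i,T}(g')|\le C_i\eta+\frac{2L_i}T\,\#\{0\le t<T:|\mathbf X_t|>R\}.$$
Together with the ergodic theorem on finite nets, this shows that $D_T$ converges uniformly on $\mathcal F_j$, almost surely, to the continuous function
$$D(g)=\sum_i2^{-i}|\mathbb E\psi_i(Z^g)-r_i|.$$
Every limit point $g$ of $\hat f_T$ thus satisfies $Z^g\overset{\rm law}{=}Z^f$. Corollary 1, Theorem 3 and Theorem 2, respectively, give $g=f$. ∎

**Remark 1.** Let $q_{T,\alpha}$ be the $(1-\alpha)$-quantile of $D_T(f)$, which is known. Then $\{g:D_T(g)\le q_{T,\alpha}\}$ is a confidence set of level at least $1-\alpha$ for every sample size. In the setting of Theorem 4, the same proof shows that its intersection with any fixed $\mathcal F_j$ eventually lies in any given neighborhood of $f$.

To obtain a limit law in a parametric model, we must also exclude perturbations of $f$ that leave the noise law unchanged to first order. We use the superposition principle of Ambrosio and Trevisan [1, Theorem 7.1], in the following form. Let $\mathcal P$ be a probability measure and $v$ a Borel vector field on a countable product of lines. Assume that each coordinate of $v$ is $\mathcal P$-integrable, and that $\int v\cdot\nabla\psi\,d\mathcal P=0$ for every $\psi\in C^1_b$ depending on finitely many coordinates. Then on any interval $[0,n]$ there is a process $(\zeta^s)$, with all marginals $\mathcal P$, that solves $\zeta^s=\zeta^0+\int_0^sv(\zeta^u)\,du$ coordinatewise.

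**Lemma 4.** *Let $X$ be integrable, $f$ contractive and $h:\mathbb R^{dp}\to\mathbb R^d$ Lipschitz. If*
$$\sum_{t=1}^{L_i}\mathbb E\big[\nabla_{z_t}\psi_i(Z^f)\cdot h(\mathbf X_{t-1})\big]=0\quad\text{for every }i,\tag{8}$$
*then $h$ is balanced.*

*Proof.* Fix $\beta\in(\rho,1)$, and let $E$ be the Banach space of sequences with $\|z\|=\sum_t\beta^{|t|}|z_t|<\infty$. Written for the states $\mathbf x_t$, the recursion $x_t=f(\mathbf x_{t-1})+z_t$ is a fixed point equation for a contraction with constant $\rho/\beta$ in such a weighted norm. For $z\in E$ it therefore has a unique solution $x=S(z)\in E$. The map $S$ is Lipschitz, $S(z)_t$ depends only on $z_{\le t}$, and $X=S(Z^f)$.

Define $v(z)_t=h(\mathbf x_{t-1})$, where $x=S(z)$, and put $v=0$ outside $E$. This vector field is Lipschitz on $E$, so it has a global flow $\Psi_s$. Picard iteration shows that $\Psi_s(z)_t-z_t$ depends only on $z_{\le t-1}$.

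By continuity, (8) extends to all real frequencies. By Fourier inversion, truncation and mollification, it extends to all $C_b^1$ functions of $(z_1,\dots,z_L)$. By stationarity it holds on every finite window. The superposition principle thus applies to $v$ and the law $\mathcal P$ of $Z^f$. Since $\mathbb E\int_0^n\|v(\zeta^u)\|\,du<\infty$, the resulting paths solve the differential equation in $E$. By uniqueness, $\zeta^s=\Psi_s(\zeta^0)$. Hence the flow preserves $\mathcal P$.

Put $W^s=S(\Psi_s(Z^f))$. This family is stationary in $s$, and $W^0=X$. The $\sigma$-field $\mathcal A_t$ is generated by $X_{\le t}$, so (B2) holds. The identities
$$W^s_t-W^0_t=f(\mathbf W^s_{t-1})-f(\mathbf W^0_{t-1})+\Psi_s(Z^f)_t-Z^f_t$$
and
$$\int_0^nh(\mathbf W^s_0)\,ds=\Psi_n(Z^f)_1-Z^f_1$$
give (B1) and (B3). ∎

Consider now $f_\theta=f_0+\theta_1b_1+\dots+\theta_mb_m$, where $f_0,b_1,\dots,b_m$ are Lipschitz. Let $\Theta\subset\mathbb R^m$ be a compact set on which every $f_\theta$ is contractive. For an integrable stationary noise $Z$, let $X^\theta$ be the stationary solution of $X_t=f_\theta(\mathbf X_{t-1})+Z_t$.

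**Definition 6.** For an $(m+1)\times N$ matrix $A$, put
$$r=A(r_1,\dots,r_N)^\top,\qquad\hat M_T(\vartheta)=A\big(\hat r_{1,T}(f_\vartheta),\dots,\hat r_{N,T}(f_\vartheta)\big)^\top .$$
We define $\hat\theta_T$ as a measurable minimizer of $|\hat M_T(\vartheta)-r|$ over $\Theta$.

Once $A$ is chosen, the noise enters only through the $m+1$ entries of $r$. For $m=1$ this matches the two values used in [14].

**Theorem 5.** *Let $Z$ be ergodic, nondegenerate and integrable. Assume one of the following.*

1. *$p=1$, and no nontrivial linear combination of $b_1,\dots,b_m$ has a spectral gap.*
2. *The $b_j$ are tame and linearly independent, and all moments of $Z$ are finite.*

*Then there is $N_0$, depending only on the model and the noise law, with the following property. For every $N\ge N_0$, every true value $\theta\in\Theta$ and Lebesgue almost every $A$, the estimator $\hat\theta_T$ is strongly consistent. If, in addition, $\theta$ is an interior point and*
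$$l(T)\big(\hat M_T(\theta)-r\big)\overset{\rm law}{\longrightarrow}\mathcal N(0,\Sigma)\tag{9}$$
*for some rate function $l(T)$, then*
$$l(T)(\hat\theta_T-\theta)\overset{\rm law}{\longrightarrow}\mathcal N\big(0,(J^\top J)^{-1}J^\top\Sigma J(J^\top J)^{-1}\big).$$
*Here $J$ is the almost sure limit of the Jacobian of $\hat M_T$ at $\theta$, and it has rank $m$.*

*Proof.* Contractivity gives $|X^\theta_t|\le C+C\sum_j\rho^j|Z_{t-j}|$, so $X^\theta$ inherits the moments of $Z$. It is also ergodic and nondegenerate. Parameters close to $\theta$ are contractive in the same norm as $\theta$. Subtracting the two recursions then shows that $\theta\mapsto X^\theta_0$ is continuous in $L^1$.

For $w\in\mathbb R^m$ write $b_w=\sum_jw_jb_j$. The noise of $f_{\theta+w}$ for the process $X^\theta$ is $Z_t-b_w(\mathbf X^\theta_{t-1})$. Let $G_i(\theta,w)$ be the mean of $\psi_i$ under this noise. Both $G_i$ and $\nabla_wG_i$ are jointly continuous. Hence
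$$R_i(\theta,w,\lambda)=\int_0^1w\cdot(\nabla_wG_i)(\theta,s\lambda w)\,ds$$
is continuous on the compact set given by $\theta\in\Theta$, $|w|=1$ and $0\le\lambda\le\operatorname{diam}\Theta$.

The functions $R_i$ have no common zero. For $\lambda>0$ we have $\lambda R_i=G_i(\theta,\lambda w)-r_i$, and the claim follows from Theorem 1 or 2. For $\lambda=0$, a common zero gives (8) with $h=b_w$, which is impossible by Lemma 4 combined with Lemma 2 or 3. By compactness, finitely many functions $R_1,\dots,R_{N_0}$ already have no common zero.

Fix $N\ge N_0$ and $\theta$, and put $G(\vartheta)=(G_i(\theta,\vartheta-\theta)-r_i)_{i\le N}$. This map is $C^1$, its derivative at $\theta$ is injective, and it has no other zero in $\Theta$. We claim that $AG$ has the same properties for almost every $A$. For the derivative this is clear. For the zeros we use the covering argument of embedding theory [9]. Cover a compact subset of $\Theta\setminus\{\theta\}$ by $O(\delta^{-m})$ balls of radius $\delta$ centered in it, and let $A$ range over a bounded set. A zero of $AG$ in a ball forces $|AG|\le C\delta$ at its center. As $|G|$ is bounded below at the centers, this confines $A$ to a set of measure $O(\delta^{m+1})$. Summing over the balls, letting $\delta\to0$ and exhausting by countably many sets proves the claim.

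The rest is the usual argument for moment estimators [6]. The summands of $\hat M_T$ and their gradients are continuous in $\vartheta$ and have integrable envelopes. By the uniform ergodic theorem, $\hat M_T-r$ and its Jacobian converge uniformly on $\Theta$ to $AG$ and its Jacobian, almost surely. This proves consistency.

At an interior point, for large $T$, we have $\hat J_T^\top(\hat M_T(\hat\theta_T)-r)=0$, where $\hat J_T$ is the Jacobian at $\hat\theta_T$. Also $\hat M_T(\hat\theta_T)=\hat M_T(\theta)+\bar J_T(\hat\theta_T-\theta)$, where $\bar J_T$ is the average Jacobian on the segment between the two points. Both matrices tend to $J$. Therefore
$$\hat\theta_T-\theta=-(\hat J_T^\top\bar J_T)^{-1}\hat J_T^\top\big(\hat M_T(\theta)-r\big),$$
and Slutsky's theorem completes the proof. ∎

**Remark 2.** Condition (9) concerns bounded functions of the noise only. It holds with $l(T)=\sqrt T$ if, for example, the strong mixing coefficients of $Z$ are summable. A matrix $A$ with independent standard normal entries is admissible with probability one. The proof gives no explicit bound on $N_0$.

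## Appendix A. Proof of Lemma 3

Let $(W^s)$ be a family as in Definition 4. List the scalar coordinates of $\mathbf W^s_0$, oldest first, as $V^s=(V^s_1,\dots,V^s_{dp})$. The vector $V^0$ has a density, so we may identify functions that agree almost everywhere. Let $\mathcal I$ be the $\sigma$-field of events invariant under shifts in $s$.

For $0\le q\le dp$, let $\mathcal N_q$ be the space of real Borel functions $u$ of polynomial growth on $\mathbb R^q$ such that
$$\mathbb E\big(u(V^0_1,\dots,V^0_q)\mid\mathcal I\big)=0 .$$
By the ergodic theorem, this is equivalent to $\operatorname{Av}_nu(V^s_1,\dots,V^s_q)\to0$ almost surely. By (B3), the components of the balanced function belong to $\mathcal N_{dp}$.

We prove by induction on $q$ that every tame $u\in\mathcal N_q$ is zero. For $q=0$ the function is a constant, and the claim is clear. Let $q\ge1$, and write points of $\mathbb R^q$ as $(x,y)$ with $y\in\mathbb R$.

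*Step 1: for almost every $c$, the translate $u(x,y+c)$ belongs to $\mathcal N_q$.*

Suppose that $V_q$ is a coordinate of $W_t$. Let $\mathcal B$ be generated by $\mathcal A_{t-1}$ and the preceding coordinates of $W^0_t$. By (B1), the variables $V^s_i$ with $i<q$ and the differences $V^s_q-V^0_q$ are $\mathcal B$-measurable. By (B2) and nondegeneracy, $V^0_q$ has a positive density given $\mathcal B$. The convergence
$$\operatorname{Av}_nu(V^s_1,\dots,V^s_{q-1},V^s_q-V^0_q+c')\to0$$
holds almost surely at $c'=V^0_q$. Hence it holds almost surely for almost every $c'$. Substituting $c'=V^0_q+c$ and applying Fubini's theorem proves the claim.

*Step 2: $u(x,y)=0$ for $|y|>C(1+|x|)$.*

Take $C$ large. In the region $y>C(1+|x|)$, each linear inequality defining a piece of $u$ is always true, always false, or independent of $y$. In this region, therefore, $u(x,y)=\sum_ja_j(x)y^j$ with piecewise polynomial coefficients.

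Suppose that some coefficient is nonzero, and let $j$ be the largest such index. Then $c^{-j}u(x,y+c)\to a_j(x)$ as $c\to\infty$. For $c\ge1$, these functions are dominated by a polynomial in $|x|$ and $|y|$. If $y+c>C(1+|x|)$, this follows from the expansion, and otherwise from $|y+c|\le|y|+C(1+|x|)$.

All moments are finite, so Step 1 and dominated convergence give $a_j\in\mathcal N_{q-1}$. This contradicts the induction hypothesis. The region $y<-C(1+|x|)$ is handled in the same way.

*Step 3: integration in $y$.*

By Step 2, $\int|u(x,y)|\,dy$ has polynomial growth in $x$. Step 1 and Fubini's theorem thus show that
$$a(x)=\int_{\mathbb R}u(x,y+c)\,dc\in\mathcal N_{q-1},\qquad u_1(x,y)=\int_{-\infty}^0u(x,y+c)\,dc\in\mathcal N_q .$$

The integral of a piecewise polynomial function along a vertical line or ray, when it converges, is piecewise polynomial. Indeed, the break points are affine functions of $x$, and their order relative to each other and to $y$ is constant on each of finitely many polyhedral cells. Take a cube outside which $u$ is piecewise polynomial. For large $x$ the vertical line misses the cube, so $a$ is tame. By the induction hypothesis, $a=0$.

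It follows that $u_1(x,y)=-\int_0^\infty u(x,y+c)\,dc$ as well. From every point outside the cube, one of the two vertical rays misses the cube. Hence $u_1$ is tame. It also vanishes for $|y|>C(1+|x|)$.

Steps 1 and 3 now apply to $u_1$, and so on indefinitely. For almost every $x$, all iterated primitives of the compactly supported function $u(x,\cdot)$ thus have integral zero. All its moments therefore vanish, and $u=0$. ∎

## Appendix B. Discussion on special cases

The first example shows that the oscillating alternative in Theorem 1 occurs. It is built on Tsirelson's equation in discrete time [12, 18].

**Example 3.** Let $\varepsilon$ be IID standard normal, and let $\{x\}$ denote the fractional part. Let $Y_t=Y_{t-1}+\varepsilon_t$ be the two-sided random walk on $\mathbb R/\mathbb Z$, with $Y_0$ uniform and independent of $\varepsilon$. Put $X_t=\{Y_{t-1}\}+\varepsilon_t$. Then $X_t=\{X_{t-1}\}+\varepsilon_t$ is a stationary, nondegenerate and uniformly ergodic Markov chain. For $0\le\alpha<1$ set
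$$g_\alpha(x)=\{x\}-\{x+\alpha\}.$$
The corresponding noise is $\{Y_{t-1}+\alpha\}+\varepsilon_t$. Its law does not depend on $\alpha$, because $(Y+\alpha,\varepsilon)$ has the law of $(Y,\varepsilon)$. This noise equals $Y_t+\alpha$ modulo one, so its past determines the past of $X$. Thus a continuum of non-anticipative models, including $g_0=0$, share both the noise law and the observed process.

Here (1) holds with all $a_j=0$. So Theorem 3 does not extend to discontinuous competitors.

The next two examples concern the standing assumptions.

**Example 4.** A conditional density that is not positive everywhere is not enough. Let $\sigma$ be a fair random sign, let $S_t=2(-1)^t\sigma$, and let $\varepsilon$ be an independent IID sequence, uniform on $[-1,1]$. Put $X=S+\varepsilon$, $f=0$ and $g(x)=-4\max(-1,\min(x,1))$. Then $Z^g=-S+\varepsilon$ has the law of $Z^f=X$, although the graphs cross only once.

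**Example 5.** Non-anticipativity cannot be dropped from Theorem 2. If $X$ is IID standard normal, the two Gaussian processes $X_t\pm\frac32X_{t-1}-X_{t-2}$ have the same autocovariance, and hence the same law.

We have not decided whether two distinct contractive functions can give the same noise law for a nondegenerate process. In the scalar first order case, Theorems 1 and 3 leave little room. The difference of the functions would have to be bounded and change sign infinitely often in both tails, and the noise would have to be non-integrable or violate (1).
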